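# Entropic Mirror Descent-Ascent for constrained mean-field min-max problems: worst-case rates between $N^{-1/2}$ and $N^{-2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how convex constraints affect alternating mirror descent-ascent (MDA) on the space of measures, with the relative entropy as mirror map and a constant stepsize. Lascu, Majka and Szpruch bound its Nikaidô–Isoda error by $\mathcal O(N^{-2/3})$, against $\mathcal O(N^{-1/2})$ for simultaneous MDA, by an argument that needs the constraints to be inactive. We show that active constraints can remove the whole gain. Over bilinear games with a bounded kernel and convex strategy sets of bounded entropy radius, the worst-case error under the best stepsize is $\Theta(N^{-1/2})$.

We then assume that all feasible densities lie in $[e^{-\beta},e^{\beta}]$ and that the payoff is convex-concave with bounded, $L^2$-Lipschitz flat derivatives. Up to constants depending on $\beta$, the worst-case error lies between $N^{-p(c_0\beta)}$ and $N^{-p(17\beta)}$, where $p(x)=(2+x)/(3+2x)$ and $c_0>0$ is universal. On this class, for every $\beta>0$, alternation beats simultaneous play by a power of $N$ and misses the rate $N^{-2/3}$ by a power of $N$.

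## 1 Introduction

Min-max problems over probability measures arise when a game without pure equilibria is lifted to mixed strategies, as in the training of generative adversarial networks [4]. Lascu, Majka and Szpruch [6] analyzed MDA for such problems on convex sets of measures. They found that letting the players move in turn improves the error bound from $N^{-1/2}$ to $N^{-2/3}$, and they left open whether the faster rates known in finite dimensions extend to their setting.

In this work, we ask how much of the gain survives when the iterates reach the boundary of the strategy sets. The proof in [6] treats each mirror step as an unconstrained update in the dual space. At the boundary, the update acquires a normal vector, which smoothness of the dual mirror map does not control.

We show that the effect on the rate is polynomial, and that its size is governed by the range of the feasible log-densities. As this range grows from zero to infinity, the worst-case exponent falls from $2/3$ to $1/2$.

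### 1.1 Notation and setup

Let $\pi$ be a probability measure on $\mathcal X\subseteq\mathbb R^d$. We identify measures with their densities relative to $\pi$, write $\langle g,\nu\rangle=\int g\nu\,\mathrm d\pi$, and denote the $L^q(\pi)$ norm by $\|\cdot\|_q$. For $\beta>0$, put $\bar\beta=\min\{\beta,1\}$ and
$$\mathcal E_\beta=\{\nu\in\mathcal P(\mathcal X): e^{-\beta}\le\nu\le e^\beta\}.$$

A *game* consists of $(\mathcal X,\pi)$, convex $L^2$-closed sets $\mathcal C,\mathcal D$ contained in some $\mathcal E_\beta$, a convex-concave payoff $F:\mathcal C\times\mathcal D\to\mathbb R$, and an initial pair $(\nu^0,\mu^0)\in\mathcal C\times\mathcal D$. Its Nikaidô–Isoda error and entropy radius are
$$\operatorname{NI}(\nu,\mu)=\sup_{\mathcal D}F(\nu,\cdot)-\inf_{\mathcal C}F(\cdot,\mu),\qquad \Delta=\sup_{\mathcal C}\operatorname{KL}(\cdot|\nu^0)+\sup_{\mathcal D}\operatorname{KL}(\cdot|\mu^0).$$
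A flat derivative $\frac{\delta F}{\delta\nu}(\nu,\mu)$ is a bounded function whose pairing with $\nu'-\nu$ is the derivative of $F(\cdot,\mu)$ at $\nu$ in that direction, for every $\nu'\in\mathcal C$. The derivative in $\mu$ is defined likewise.

### 1.2 Simultaneous and alternating MDA

For a stepsize $\tau>0$, both algorithms take the steps
$$\nu^{n+1}=\operatorname*{argmin}_{\nu\in\mathcal C}\{\tau\langle g_n,\nu\rangle+\operatorname{KL}(\nu|\nu^n)\},\qquad \mu^{n+1}=\operatorname*{argmin}_{\mu\in\mathcal D}\{\tau\langle g_n',\mu\rangle+\operatorname{KL}(\mu|\mu^n)\},$$
with $g_n=\frac{\delta F}{\delta\nu}(\nu^n,\mu^n)$. The minimizers exist and are unique by weak compactness and strict convexity.

- **Simultaneous MDA** uses $g_n'=-\frac{\delta F}{\delta\mu}(\nu^n,\mu^n)$ and returns the average of $(\nu^n,\mu^n)$ over $0\le n<N$.
- **Alternating MDA** uses $g_n'=-\frac{\delta F}{\delta\mu}(\nu^{n+1},\mu^n)$ and returns the average of $(\nu^{n+1},\mu^n)$ over $0\le n<N$.

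The worst-case error of alternating MDA on a class $\mathfrak G$ of games is
$$\mathsf E_N(\mathfrak G)=\inf_{\tau>0}\ \sup_{\text{games in }\mathfrak G}\operatorname{NI}(\text{output after }N\text{ steps}).$$

### 1.3 Our contribution

- For bounded kernels and $\Delta\le1$, we prove that the worst-case error is $\Theta(N^{-1/2})$ (Theorem 2.3). The rate $N^{-2/3}$ therefore needs a hypothesis on the constraints.
- For convex subsets of $\mathcal E_\beta$ and payoffs with bounded, $L^2$-Lipschitz flat derivatives, we prove lower and upper bounds (Theorems 2.4 and 3.1). Both exponents are $\frac23-\Theta(\beta)$ as $\beta\to0$ and $\frac12+\Theta(1/\beta)$ as $\beta\to\infty$. We do not determine the exact exponent for a given $\beta$.
- For the same payoffs, simultaneous MDA has worst-case error $\Theta(N^{-1/2})$ on convex subsets of $\mathcal E_\beta$ (Proposition 2.5). Alternating MDA keeps the rate $N^{-2/3}$ when the density bounds are the only constraints (Proposition 3.2).

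### 1.4 Related works

Wibisono, Tao and Piliouras [13] proved the rate $N^{-2/3}$ for finite-dimensional bilinear games, and Katona, Wang and Wibisono [5] improved it to $N^{-4/5}$. Nan and Kroer [9] obtain logarithmic regret for a class of regularizers that includes the entropy on the full simplex. These results concern Legendre regularizers, whose iterates stay in the relative interior. For Euclidean projections onto simplices, where the constraints do become active, Nan, Iyengar, Kroer and Das Gupta [8] prove the rate $N^{-1}$. For entropic steps on general convex sets, we know of no earlier valid bound better than $N^{-1/2}$.

Among lower bounds, Hait, Li, Luo and Zhang [3] show that Hedge has alternating regret $\Omega(N^{1/3})$ against adversarial losses. Lazarsfeld, Piliouras, Sim and Skoulakis [7] show that alternation need not accelerate fictitious play. Regret lower bounds of order $\sqrt N$ for simultaneous play appear in [1, 2]. Our lower bounds concern the error of the regularized algorithm when both players run it.

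That the entropy can behave worse on subsets of the simplex was observed for inexact mirror steps in [11]. Prescribing a trajectory and taking its convex hull is a device from convex interpolation [12]. Our upper bound starts from the reduction used in [13, 6].

## 2 Lower bounds for alternating MDA

We consider two classes of games.

**Assumption 2.1** (Bounded kernel). The payoff is $F(\nu,\mu)=\iint f\,\mathrm d\nu\,\mathrm d\mu$ with $f$ continuous and $|f|\le1$, and $\Delta\le1$. We denote this class by $\mathfrak K$.

**Assumption 2.2** (Bounded log-densities). We have $\mathcal C,\mathcal D\subseteq\mathcal E_\beta$, and each of the two flat derivatives $G$ of $F$ satisfies
$$\|G(\nu,\mu)\|_\infty\le1,\qquad \|G(\nu,\mu)-G(\nu',\mu')\|_2\le\|\nu-\nu'\|_2+\|\mu-\mu'\|_2.$$
We denote this class by $\mathfrak G_\beta$.

In $\mathfrak G_\beta$ we have $\Delta\le4\beta$. A game in $\mathfrak K$ whose strategy sets lie in $\mathcal E_\beta$ belongs to $\mathfrak G_\beta$.

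**Theorem 2.3** (General convex constraints). *There is a universal $c>0$ such that, for all $N\ge1$,*
$$cN^{-1/2}\le\mathsf E_N(\mathfrak K)\le4N^{-1/2}.$$
*Moreover, for every sufficiently small $\tau$ there is a game in $\mathfrak K$, with a kernel of rank at most four and polytopes as strategy sets, in which*
$$\operatorname{NI}(\nu,\mu)\ge c\tau\quad\text{for all }\nu\in\operatorname{conv}\{\nu^n\}_{n\ge0},\ \mu\in\operatorname{conv}\{\mu^n\}_{n\ge0}.$$

The log-densities in this example have size $\mathcal O(\log^2(1/\tau))$. The next result shows that a polynomial loss remains however tightly they are bounded. Recall that $p(x)=(2+x)/(3+2x)$.

**Theorem 2.4** (Bounded log-densities). *There is a universal $c_0>0$ such that, for every $\beta>0$, there is $c_\beta>0$ with*
$$\mathsf E_N(\mathfrak G_\beta)\ge c_\beta N^{-p(c_0\beta)}\qquad\text{for all }N\ge1.$$
*The bound already holds for bilinear payoffs on polytopes.*

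**Proposition 2.5** (Simultaneous MDA). *The worst-case error of simultaneous MDA under the best constant stepsize is $\Theta(N^{-1/2})$ on $\mathfrak K$ and on each $\mathfrak G_\beta$, with constants depending on $\beta$ in the latter case.*

**Remark 2.6** (Relation to [6, Theorem 3.5]). The games in Theorem 2.3 satisfy the listed hypotheses of that theorem with uniform constants, taking $h^*$ to be the log-partition function as in [6]. Its conclusion thus fails for general convex $\mathcal C,\mathcal D$. Its proof uses the first-order conditions as equalities up to additive constants, which [6, Proposition B.4] provides only under a further condition on the subdifferential. We do not contradict the theorem when that condition is added. For the entropy, [6, Lemma B.7] secures it by letting $\beta$, and with it the bound on $\Delta$, grow like $N\tau$.

**Remark 2.7** (Scope). The hard games may depend on $\tau$ and $N$. They are hard for MDA specifically, since the standard analysis of Mirror Prox [10] gives $\mathcal O(N^{-1})$ on both classes. The main example behind Theorem 2.4 is given by a bounded operator, not by a bounded kernel. We do not know whether bounded kernels retain the rate $N^{-2/3}$ for small $\beta$.

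### 2.1 Sketch of proof of Theorems 2.3 and 2.4

Both players follow a family $(\nu_t)$ of rotating densities, in steps of length $\delta\asymp\tau$ and half a step apart. Each strategy set is the convex hull of the trajectory and one better strategy, which the algorithm never approaches.

Write $\operatorname{KL}(\nu_{t+s}|\nu_t)=\Gamma(s)+\psi(s)$, where $\Gamma$ is an even function that the payoff can balance. The trajectory is exactly that of alternating MDA provided
$$\psi((n+1)\delta)-\psi(n\delta)\ge\psi(\delta)\quad(n\in\mathbb Z),\qquad\psi(\delta)<0.\tag{1}$$
The error then stays at least $2|\psi(\delta)|/\tau$.

For Theorem 2.3, densities rotating at speeds $1,2,4,\dots$ give a telescoping sum whose remainder $\psi$ has size $\delta^2$. For Theorem 2.4, a power-law mixture of speeds gives $|\psi(\delta)|\asymp\delta^{2+\gamma}/\log(1/\delta)$, with $\gamma<1$ depending on $\beta$.

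## 3 Convergence of alternating MDA under active constraints

A bound on the log-densities preserves part of the gain, whatever the shape of the strategy sets.

**Theorem 3.1** (Convergence on convex subsets of $\mathcal E_\beta$). *Let Assumption 2.2 hold and put $\gamma=1/(1+17\beta)$. There is $C_\beta>0$, depending only on $\beta$, such that for $0<\tau\le1$ the output of alternating MDA satisfies*
$$\operatorname{NI}\le C_\beta\Big(\frac1{N\tau}+\tau^{1+\gamma}\Big).$$
*In particular, the choice $\tau=N^{-1/(2+\gamma)}$ gives $\mathsf E_N(\mathfrak G_\beta)\le2C_\beta N^{-p(17\beta)}$.*

**Proposition 3.2** (Density bounds alone). *If in addition $\mathcal C=\mathcal D=\mathcal E_\beta$, the first bound of Theorem 3.1 holds with $\gamma=1$, which gives the rate $N^{-2/3}$.*

### 3.1 Sketch of proof of Theorem 3.1

The error is controlled by a sum $V$ of one-step terms, which is half the sum of the Bregman commutators when the constraints are inactive. We do not bound these terms individually. Instead, we test each step against the iterates up to $s$ steps later.

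If $V>0$, this forces $\operatorname{KL}(\nu^{n+s}|\nu^n)$ to grow faster than quadratically in $s$, on average over $n$. A squared Hellinger distance cannot do so, and the difference must come from a cubic remainder. We show that a normalized combination of this remainder and the loss in Hellinger distance grows by a factor $2^\gamma$ whenever $s$ doubles. At $s\asymp1/\tau$ the combination is $\mathcal O(N\tau^2)$. Hence $V=\mathcal O(N\tau^{2+\gamma})$, up to boundary terms.

## References

[1] J. P. Bailey and G. Piliouras. Fast and furious learning in zero-sum games: vanishing regret with non-vanishing step sizes. *NeurIPS*, 2019.

[2] X. Chen and B. Peng. Hedging in games: faster convergence of external and swap regrets. *NeurIPS*, 2020.

[3] S. Hait, P. Li, H. Luo and M. Zhang. Alternating regret for online convex optimization. *COLT*, 2025.

[4] Y.-P. Hsieh, C. Liu and V. Cevher. Finding mixed Nash equilibria of generative adversarial networks. *ICML*, 2019.

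[5] J. Katona, X. Wang and A. Wibisono. A symplectic analysis of alternating mirror descent. arXiv:2405.03472.

[6] R.-A. Lascu, M. B. Majka and Ł. Szpruch. Mirror Descent-Ascent for mean-field min-max problems. *NeurIPS*, 2026. arXiv:2402.08106.

[7] J. Lazarsfeld, G. Piliouras, R. Sim and S. Skoulakis. Optimism without regularization: constant regret in zero-sum games. *NeurIPS*, 2025.

[8] T. Nan, G. Iyengar, C. Kroer and S. Das Gupta. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995.

[9] T. Nan and C. Kroer. Logarithmic regret for alternating mirror descent. arXiv:2611.05243.

[10] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15:229–251, 2004.

[11] O. Schlisselberg, U. Sherman, T. Koren and Y. Mansour. The hidden cost of approximation in online mirror descent. Preprint, 2025.

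[12] A. B. Taylor, J. M. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27:1283–1313, 2017.

[13] A. Wibisono, M. Tao and G. Piliouras. Alternating mirror descent for constrained min-max games. *NeurIPS*, 2022.

## Appendix

Section A proves the three theorems. Section B proves the lemmas used there and the two propositions.

## A Proofs of Theorem 2.3, Theorem 2.4 and Theorem 3.1

### A.1 Summary of tools

**One mirror step.** A point $\nu^+\in\mathcal C$ minimizes $\tau\langle g,\cdot\rangle+\operatorname{KL}(\cdot|\nu^-)$ over $\mathcal C$ if and only if
$$\tau\langle g,\nu-\nu^+\rangle+\operatorname{KL}(\nu|\nu^-)-\operatorname{KL}(\nu|\nu^+)-\operatorname{KL}(\nu^+|\nu^-)\ge0\qquad(\nu\in\mathcal C).\tag{2}$$
Indeed, the left side is the directional derivative $\langle\tau g+\log(\nu^+/\nu^-),\nu-\nu^+\rangle$. It is affine in $\nu$, so on a polytope it suffices to check the vertices.

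Take $\nu=\nu^-$ in (2). Cauchy–Schwarz and the inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ give
$$\|\nu^+-\nu^-\|_1^2\le4\|\sqrt{\nu^+}-\sqrt{\nu^-}\|_2^2\le\tau\langle g,\nu^--\nu^+\rangle\le\tau^2\|g\|_\infty^2.\tag{3}$$
The last inequality follows from the first two, because the third term is at most $\tau\|g\|_\infty\|\nu^+-\nu^-\|_1$.

Define
$$w_n=\tau\langle g_n,\nu^n-\nu^{n+1}\rangle\in[0,\tau^2],\qquad W=\frac12\sum_{n<N}w_n,\qquad V=W-\sum_{n<N}\operatorname{KL}(\nu^{n+1}|\nu^n),$$
and define $W',V'$ in the same way for the second player.

**Lemma A.1** (Reduction, after [13, 6]). *On $\mathfrak G_\beta$, the output of alternating MDA satisfies*
$$\operatorname{NI}\le\frac{\Delta+V+V'}{N\tau}+\frac2N+e^\beta\tau^2.$$
*On $\mathfrak K$, the same holds without the last term.*

**Lemma A.2** (Small stepsizes suffice). *Fix either algorithm, one of the classes $\mathfrak K,\mathfrak G_\beta$, and $\gamma\in[0,1]$. Suppose there are $c,\tau_0>0$ such that, for all $N$ and all $\tau\le\tau_0$, some game in the class has output error at least $c\tau^{1+\gamma}$. Then the worst-case error under the best stepsize is at least $c'N^{-(1+\gamma)/(2+\gamma)}$, with $c'>0$ independent of $N$.*

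**Rotating densities.** Put $a=a_0\bar\beta$, where $a_0\le1/4$ is a small universal constant fixed in Section B.4. For the class $\mathfrak K$, take $a=a_0$.

Write $\operatorname{av}$ for the average over $\varphi\in[0,2\pi)$. A *profile* is a smooth, positive, $2\pi$-periodic function $\rho$ with $\operatorname{av}\rho=1$. Set
$$\kappa_\rho(z)=\operatorname{av}\Big(\rho(\cdot+z)\log\frac{\rho(\cdot+z)}\rho\Big)=\operatorname{av}\big((\rho-\rho(\cdot+z))\log\rho\big).\tag{4}$$

A *fibre* is a pair $(\rho,\omega)$ consisting of a profile, taken from a finite list, and a speed $\omega\ge0$. Let $m$ be a probability measure on fibres that gives mass $m_*\ge1/3$ to the resting fibre $(1,0)$. Let $\pi$ be the product of $m$ and the uniform law of $\varphi$. Numbering the profiles places $\mathcal X$ in $\mathbb R^3$. Define
$$\nu_t(\rho,\omega,\varphi)=\rho(\varphi+\omega t),\qquad\kappa(s)=\operatorname{KL}(\nu_{t+s}|\nu_t)=\int\kappa_\rho(\omega s)\,\mathrm dm.$$

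Let $\nu^*$ equal $1+a\cos\varphi$ on the resting fibre and $1$ elsewhere. Then $\operatorname{KL}(\nu^*|\nu_t)$ does not depend on $t$. The linear functional
$$L(\nu)=\frac2{am_*}\int_{\text{resting fibre}}\cos\varphi\,\mathrm d\nu$$
has $L(\nu^*)=1$, $L(\nu_t)=0$, and a flat derivative bounded by $6/a$.

**Lemma A.3** (Exact trajectories). *Let $\delta>0$, and let $\Gamma$ be a function with $\Gamma(0)=0$ such that $\psi=\kappa-\Gamma$ satisfies (1). Let $B$ be an antisymmetric bilinear form with bounded flat derivatives, such that $B(\nu^*,\cdot)=0$ and*
$$\tau B(\nu_{t+s},\nu_t)=\Gamma(s-\delta/2)-\Gamma(s+\delta/2)\qquad(s,t\in\mathbb R).\tag{5}$$
*Put $\varepsilon=-\psi(\delta)/\tau$ and $F(\nu,\mu)=B(\nu,\mu)-\varepsilon L(\nu)+\varepsilon L(\mu)$, and take*
$$\mathcal C=\operatorname{conv}\{\nu^*,\nu_{n\delta}:0\le n\le N\},\qquad\mathcal D=\operatorname{conv}\{\nu^*,\nu_{(n+1/2)\delta}:0\le n\le N\}.$$
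*Then alternating MDA started at $(\nu_0,\nu_{\delta/2})$ has iterates $(\nu_{n\delta},\nu_{(n+1/2)\delta})$ for $n\le N$. Every pair of convex combinations of the respective iterates has $\operatorname{NI}\ge2\varepsilon$.*

### A.2 Proof of Theorem 2.3

Since $V,V'\le N\tau^2/2$, Lemma A.1 with $\tau=N^{-1/2}$ gives the upper bound. By Lemma A.2, it remains to construct the game in the second assertion.

**The profile.** Let $J$ be the least integer with $\delta:=2^{-J}\pi\le\tau/2048$ (here $\pi$ is the number), and put $M=J^2$. Consider
$$\rho_M(\varphi)\propto\exp\big(M(4\cos\varphi-\cos2\varphi)\big)\propto\exp\big(-2M(1-\cos\varphi)^2\big).$$
Its logarithm has oscillation $8M$. Let $r_j=\operatorname{av}(\rho_M\cos j\varphi)$ and $\theta=r_2/(4r_1)$. Since $\rho_M$ is even,
$$\kappa_{\rho_M}(z)=\operatorname{av}\Big(\rho_M\log\frac{\rho_M}{\rho_M(\cdot-z)}\Big)=4Mr_1\big[(1-\cos z)-\theta(1-\cos2z)\big].$$

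On $[-\pi,\pi]$ we have $(1-\cos\varphi)^2\asymp\varphi^4$. Rescaling $\varphi$ by $M^{1/4}$ shows that $\rho_M$ has second moment $\mathcal O(M^{-1/2})$ on this interval. Hence $r_1,r_2=1-\mathcal O(1/J)$. For small $\tau$ it follows that
$$r_1\ge\tfrac12,\qquad0<\theta\le\tfrac12,\qquad\theta^J\asymp4^{-J}\asymp\tau^2.$$

**The mixture.** Give mass $\theta^j/(128Mr_1)$ to the fibre $(\rho_M,2^j)$ for $0\le j<J$. These masses sum to at most $1/(32M)$. Give mass $1/32$ to the fibre $(1+\frac12\cos\varphi,1)$, for which (4) equals $A(1-\cos z)$ with a constant $A\in(0,1)$. Give the remaining mass to the resting fibre.

The sum over $j$ telescopes, so $\kappa=\Gamma+\psi$ with
$$\Gamma(s)=\frac{1+A}{32}(1-\cos s),\qquad\psi(s)=-\frac{\theta^J}{32}(1-\cos2^Js).$$
Thus $\psi(n\delta)$ is $0$ for even $n$ and $-\theta^J/16$ for odd $n$, which proves (1).

**The payoff.** Let $B$ have kernel $\lambda\sin(\varphi-\varphi')$ when both arguments lie on the fibre $(1+\frac12\cos\varphi,1)$, and zero otherwise. Then $B(\nu^*,\cdot)=0$ and $B(\nu_{t+s},\nu_t)=-\lambda\,128^{-2}\sin s$. So (5) holds with
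$$\lambda=1024(1+A)\sin(\delta/2)/\tau\le\tfrac12.$$
Lemma A.3 gives $\operatorname{NI}\ge2\varepsilon=\theta^J/(8\tau)\asymp\tau$. The trajectory is periodic, so including a full period in the strategy sets makes this valid for every horizon.

The kernel of $F$ has rank at most four. For small $\tau$ it is bounded by $\frac12+12\varepsilon/a\le1$. Finally, each supremum in $\Delta$ is attained at a vertex. A moving fibre contributes at most its mass times the oscillation of its log-profile, and the resting fibre contributes at most $a^2/2$. Therefore
$$\Delta\le2\Big(\frac{8M}{32M}+\frac{\log3}{32}+\frac{a^2}2\Big)<1.\qquad\square$$

### A.3 Proof of Theorem 2.4

For $\gamma\in(0,1)$ and a smooth periodic function $k$, define
$$q_\pm(k)=\int_0^\infty\big(k''(\pm z)-k''(0)\big)z^{-1-\gamma}\,\mathrm dz.$$
Let $\sigma=1+a(\cos\varphi-\sin2\varphi)$, a profile with values in $[e^{-\beta},e^\beta]$. By (4), $\kappa_\sigma$ is a trigonometric polynomial of degree two with $\kappa_\sigma(0)=\kappa_\sigma'(0)=0$. It therefore has the form
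$$\kappa_\sigma(z)=A_1(1-\cos z)+A_2(1-\cos2z)+b(2\sin z-\sin2z).\tag{6}$$

**Lemma A.4** (Choice of profiles). *We have $b>0$. There is a universal $c_0>0$ with the following property. For every $\beta>0$ there are $\gamma\in(0,1/(1+c_0\beta))$, a profile $\rho$ with values in $[e^{-\beta},e^\beta]$, and $\zeta\ge0$, such that $k=\kappa_\sigma+\zeta\kappa_\rho$ satisfies $q_-(k)<0<q_+(k)$.*

Fix these objects. Constants below may depend on $\beta$, but not on $\delta$, $\tau$ or $N$.

**Step 1: fast speeds.** Let $m_{\rm f}$ be a smooth function with $0\le m_{\rm f}(\omega)\le\omega^{-3-\gamma}$, equal to zero for $\omega\le1$ and to $\omega^{-3-\gamma}$ for $\omega\ge2$. Then
$$U(s)=\int_1^\infty k(\omega s)\,m_{\rm f}(\omega)\,\mathrm d\omega$$
is twice continuously differentiable, with $U'(0)=0$. The substitution $z=\omega s$ and dominated convergence give
$$U''(\pm s)-U''(0)=(q_\pm(k)+o(1))s^\gamma\qquad(s\downarrow0).\tag{7}$$
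The function $k'$ has mean zero, so it has bounded periodic first and second primitives. Two integrations by parts in $\omega$ then give $U'(s)=\mathcal O(s^{-2})$.

Choose a smooth $\chi\ge0$ supported in $[\frac14,\frac12]$ with $\int\omega^2\chi\,\mathrm d\omega=1$, and put $\Gamma_0(s)=\int\chi(\omega)(1-\cos\omega s)\,\mathrm d\omega$. Then
$$\Gamma_0'(s)=s+\mathcal O(|s|^3),\qquad|\Gamma_0'(s)|\le C\min\{|s|,s^{-2}\}.\tag{8}$$

**Step 2: a positive function.** The identity $(1-\omega)^2=2\int_\omega^1(r-\omega)\,\mathrm dr$ gives
$$P(s):=\int_0^1(1-\omega)^2(\cos\omega s-\cos2\omega s)\,\mathrm d\omega=\frac1{s^2}\int_0^1(1-\cos rs)^2\,\mathrm dr.$$
Thus $P$ is nonnegative, bounded, and $\mathcal O(s^2)$ at zero. Outside any neighbourhood of zero it is at least a positive multiple of $s^{-2}$.

For $\alpha>0$, set
$$\Lambda=2bP+\alpha\big(U'-U''(0)\Gamma_0'\big).$$
By (7), (8) and the signs of $q_\pm(k)$, the bracket is asymptotic to $|q_\pm(k)|\,|s|^{1+\gamma}/(1+\gamma)$ as $s\to0^\pm$. Away from zero it is $\mathcal O(s^{-2})$. We can therefore fix $\alpha$ so small that
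$$\Lambda(s)\ge c\min\{|s|^{1+\gamma},s^{-2}\}\qquad(s\ne0).\tag{9}$$
Put $\Lambda_\pm=\alpha|q_\pm(k)|/((1+\gamma)(2+\gamma))$ and $\eta=2^{1+\gamma}\Lambda_+$.

**Step 3: the mixture.** For $\delta\le1/2$, let
$$m_{\rm s}(\omega)=\frac{(1-\omega)^2-(1-\omega/\delta^2)_+^2}{\omega},\qquad0<\omega<1.$$
This function is nonnegative and is at least $1/2$ on $[\frac14,\frac12]$. Its integral is $2\log(1/\delta)$ by Frullani's formula. Take the following masses:

- slow fibres $(\sigma,\omega)$, $0<\omega<1$, with density $m_{\rm s}$;
- fast fibres $(\sigma,\omega)$ and $(\rho,\omega)$, $\omega>1$, with densities $\alpha m_{\rm f}$ and $\alpha\zeta m_{\rm f}$;
- the resting fibre, with mass $2\log(1/\delta)$.

Divide by the total mass $Z=4\log(1/\delta)+\mathcal O(1)$ to obtain $m$. For small $\delta$ we have $m_*\ge1/3$. Define
$$\Gamma(s)=\int_{\rm slow}\sum_{j=1}^2\lambda_j(\omega)(1-\cos j\omega s)\,\mathrm dm,\qquad\lambda_1=A_1+\big(\alpha U''(0)+\eta\delta^\gamma\big)\frac\chi{m_{\rm s}},\quad\lambda_2=A_2.$$
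The $\lambda_j$ are bounded uniformly in $\delta$. By (6), $\psi=\kappa-\Gamma$ satisfies
$$Z\psi'(s)=\Lambda(s)-\eta\delta^\gamma\Gamma_0'(s)-2b\delta^2P(\delta^2s).\tag{10}$$

**Step 4: verification of (1).** Put $d_n=Z\delta^{-2-\gamma}[\psi((n+1)\delta)-\psi(n\delta)]$. Integrating (10) shows that, for fixed $x$ and $\delta\to0$,
$$Z\delta^{-2-\gamma}\psi(x\delta)\to\Psi(x)=\begin{cases}\Lambda_+x^2(x^\gamma-2^\gamma),&x\ge0,\\-\Lambda_-|x|^{2+\gamma}-\eta x^2/2,&x\le0.\end{cases}$$
The limit increases on $(-\infty,0]$ and on $[2,\infty)$, and $\Psi(1)<0=\Psi(0)=\Psi(2)$. Hence $d_0$ has a negative limit, while each $d_n$ with $n\ne0$ has a positive limit.

For uniformity in $n$, use (8) and (9). They give an integer $n_0$ such that, for all small $\delta$,
$$\eta\delta^\gamma|\Gamma_0'(s)|\le\Lambda(s)\qquad\text{whenever }|s|\ge n_0\delta.$$
In that range (10) yields $Z\psi'\ge-C\delta^2$. So $d_n\ge-C\delta^{1-\gamma}$ for all $|n|>n_0$. Consequently (1) holds for all small $\delta$, and
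$$-\psi(\delta)\asymp\delta^{2+\gamma}/\log(1/\delta).$$

**Step 5: the payoff.** On slow fibres write $\hat\nu_j(\omega)=\operatorname{av}(\nu(\sigma,\omega,\cdot)e^{-ij\varphi})$, and set
$$B(\nu,\mu)=-\frac8{a^2\tau}\int_{\rm slow}\sum_{j=1}^2\lambda_j(\omega)\sin\frac{j\omega\delta}2\,\operatorname{Im}\big(\hat\nu_j(\omega)\overline{\hat\mu_j(\omega)}\big)\,\mathrm dm.$$
This form is antisymmetric and $B(\nu^*,\cdot)=0$. At $(\nu_{t+s},\nu_t)$ the imaginary part equals $\frac{a^2}4\sin j\omega s$, which gives (5).

The flat derivative of $B(\cdot,\mu)$ is linear in $\mu$ and vanishes off the slow fibres. On a slow fibre it is bounded by $C(\delta/\tau)\operatorname{av}|\mu(\sigma,\omega,\cdot)|$. As an operator in $\mu$, it therefore has norm at most $C\delta/\tau$ on both $L^\infty$ and $L^2$.

Choose $\delta=c\tau$ with $Cce^\beta\le1/2$. For small $\tau$ we also have $6\varepsilon/a\le1/2$, so the game of Lemma A.3 belongs to $\mathfrak G_\beta$. Its error is at least
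$$2\varepsilon\asymp\frac{\tau^{1+\gamma}}{\log(1/\tau)}\ge c'\tau^{1+\gamma_1},\qquad\gamma_1=\frac1{1+c_0\beta}>\gamma.$$
Since $(1+\gamma_1)/(2+\gamma_1)=p(c_0\beta)$, Lemma A.2 completes the proof. The additional games used in that lemma are also bilinear games on polytopes. $\square$

### A.4 Proof of Theorem 3.1

For $x,y>0$, put $\Phi(x,y)=(y-x)^2|\log(y/x)|$.

**Lemma A.5** (Doubling inequality). *If $x,y,z\in[e^{-\beta/2},e^{\beta/2}]$, then*
$$\Phi(x,z)\ge(4-\bar\beta)\big(\Phi(x,y)+\Phi(y,z)\big)-8\beta(z-2y+x)^2.$$

Implied constants below depend only on $\beta$. We continue the algorithm beyond step $N$, and write $u_n=\sqrt{\nu^n}$ and $R=\tau^2+N\tau^3$. By (3) and Assumption 2.2,
$$\|u_{n+1}-u_n\|_2\le\tau/2,\qquad\|\nu^{n+1}-\nu^n\|_2\le e^{\beta/2}\tau,\qquad\|g_{n+1}-g_n\|_2=\mathcal O(\tau).\tag{11}$$
For an integer $s\ge1$, with all sums over $0\le n<N$, define
$$K_s=\frac1{s^2}\sum\operatorname{KL}(\nu^{n+s}|\nu^n),\qquad H_s=\frac2{s^2}\sum\|u_{n+s}-u_n\|_2^2,$$
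$$T_s=\frac2{s^2}\sum\int\Phi(u_n,u_{n+s})\,\mathrm d\pi,\qquad Q_s=\frac1{2s^2}\sum\|u_{n+2s}-2u_{n+s}+u_n\|_2^2.$$
Then $V=W-K_1$. Including its prefactor, each summand of $W$, $K_1$, $H_s$ and $T_s$ is $\mathcal O(\tau^2)$. Shifting the summation range by at most $s$ thus changes any of these by $\mathcal O(s\tau^2)$.

**Step 1: estimates between scales.** The identity
$$2y^2\log(y/x)-y^2+x^2-2(y-x)^2=2\int_x^y\frac{(y-r)^2}r\,\mathrm dr$$
gives
$$|K_s-H_s|\le T_s.\tag{12}$$
The parallelogram law and Lemma A.5 give, respectively,
$$H_{2s}=H_s-Q_s+\mathcal O(sR),\qquad T_{2s}\ge(2-\bar\beta/2)T_s-8\beta Q_s-\mathcal O(sR).\tag{13}$$
Set $Y_s=T_s+8\beta(W-H_s)$. The terms in $Q_s$ cancel, and we obtain
$$Y_{2s}\ge Y_s+(1-\bar\beta/2)T_s-\mathcal O(sR).\tag{14}$$

**Step 2: comparison with later iterates.** Apply (2) at the steps $j=n,\dots,n+s-1$, with $\nu=\nu^{n+s}$, and add:
$$\operatorname{KL}(\nu^{n+s}|\nu^n)\ge\sum_{j=n}^{n+s-1}\operatorname{KL}(\nu^{j+1}|\nu^j)+\sum_{n\le j<i<n+s}\tau\langle g_j,\nu^i-\nu^{i+1}\rangle.$$
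By (11), each term of the last sum equals $w_i+\mathcal O(s\tau^3)$. Summing over $n<N$ gives $s^2K_s\ge sK_1+s(s-1)W-\mathcal O(s^3R)$, that is,
$$K_s\ge W-V/s-\mathcal O(sR).\tag{15}$$
Put $\tilde Y_s=Y_s-8\beta V/s$. Combining (12) and (15), we find
$$(1+8\beta)T_s\ge\tilde Y_s-\mathcal O(sR).\tag{16}$$

**Step 3: geometric growth.** We seek an upper bound on $V$, so we may assume $V>0$. We have
$$\frac{1-\bar\beta/2}{1+8\beta}\ge\frac1{(1+\bar\beta)(1+8\beta)}\ge\gamma\ge2^\gamma-1.$$
Since $T_s\ge0$ and $V>0$, inequalities (14) and (16) imply
$$\tilde Y_{2s}\ge2^\gamma\tilde Y_s-\mathcal O(sR).\tag{17}$$

To start this recursion, note that $W\ge H_1$ by (3). With $c_1=\min\{1,8\beta\}$, inequality (12) gives
$$Y_1\ge c_1(T_1+W-H_1)\ge c_1V.$$
Let $s_0$ be the least power of two with $s_0\ge2\max\{1,8\beta\}$. By (14) we have $Y_{s_0}\ge Y_1-\mathcal O(R)$, and so
$$\tilde Y_{s_0}\ge c_1V/2-\mathcal O(R).$$

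Let $S$ be the least power of two with $S\ge s_0/\tau$. Divide (17) by $(2s)^\gamma$ and sum over $s=s_0,2s_0,\dots,S/2$. As $\gamma<1$,
$$s_0^{-\gamma}\tilde Y_{s_0}\le S^{-\gamma}\tilde Y_S+\mathcal O(S^{1-\gamma}R).$$
Finally, $\tilde Y_S\le T_S+8\beta W=\mathcal O(N\tau^2)$ and $S\asymp1/\tau$. Therefore
$$V\le\mathcal O(N\tau^{2+\gamma}+\tau^{1+\gamma}).$$
The second player also satisfies (11), so the same bound holds for $V'$. Lemma A.1 and $\Delta\le4\beta$ finish the proof. $\square$

## B Proofs of additional results

### B.1 Proof of Lemma A.1

Convexity and (2) give, for every $\nu\in\mathcal C$,
$$\tau\sum_{n<N}[F(\nu^n,\mu^n)-F(\nu,\mu^n)]\le\tau\sum_{n<N}\langle g_n,\nu^n-\nu\rangle\le\operatorname{KL}(\nu|\nu^0)+W+V.\tag{18}$$
Define
$$I=\tau\sum_{n<N}[F(\nu^{n+1},\mu^n)-F(\nu^n,\mu^n)],\qquad I'=\tau\sum_{n<N}[F(\nu^{n+1},\mu^n)-F(\nu^{n+1},\mu^{n+1})].$$
Adding (18) to its counterpart for the second player yields
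$$\tau\sum_{n<N}[F(\nu^{n+1},\mu)-F(\nu,\mu^n)]\le\Delta+V+V'+W+W'+I.$$

On $\mathfrak K$, bilinearity gives $I=-2W$ and $I'=-2W'$. On $\mathfrak G_\beta$, each step has $L^2$ length at most $e^{\beta/2}\tau$ by (3), so these identities hold with errors at most $e^\beta N\tau^3$. In both cases,
$$I-I'=\tau[F(\nu^N,\mu^N)-F(\nu^0,\mu^0)]\le4\tau.$$
Hence $W+W'+I\le2\tau+e^\beta N\tau^3$, without the last term on $\mathfrak K$. Divide by $N\tau$ and apply Jensen's inequality. $\square$

### B.2 Proof of Lemma A.2

On the circle with its uniform measure, let $\mathcal C=\mathcal D$ be the triangle with vertices $\nu_\pm=1\pm a\cos\varphi$ and $\nu_\circ=1+a\sin\varphi$. Start both players at $\nu_+$. The triangle lies in $\mathcal E_\beta$, and bounding KL by $\chi^2$ shows that $\Delta\le1$. Write $x(\nu)=\langle\cos,\nu\rangle$ and $y(\nu)=\langle\sin,\nu\rangle$.

First take $F=-\varepsilon y(\nu)$ with $\varepsilon=\min\{1,a/(4N\tau)\}$. By (3), $y(\nu^n)\le N\tau\varepsilon\le a/4$ for $n\le N$, whereas $y(\nu_\circ)=a/2$. So the error is at least $\varepsilon a/4$. This proves the required bound when $\tau\le N^{-1/(2+\gamma)}$.

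Next take
$$F=\tfrac12x(\nu)x(\mu)+\tfrac a8\big(y(\mu)-y(\nu)\big).$$
Against $\nu_+$ or $\nu_-$, each player's best vertex lies in $\{\nu_+,\nu_-\}$ and beats the other vertices by at least $a^2/16$. The entropy terms in (2) total at most $2\log\frac{1+a}{1-a}\le2$ in absolute value. For $\tau\ge\tau_1:=32/a^2$, every step therefore lands on that best vertex. Comparison with $\nu_\circ$ gives an error of at least $a^2/8$.

For $\tau_0<\tau<\tau_1$, take the assumed game for $\tau_0$ and multiply its payoff by $\tau_0/\tau$, which leaves the iterates unchanged.

Every $\tau$ thus admits a game with error at least a constant times $\min\{1,\tau^{1+\gamma}\}$. This covers $\tau>N^{-1/(2+\gamma)}$. $\square$

### B.3 Proof of Lemma A.3

By antisymmetry, both players face the same step. It starts at $\nu_{t-\delta}$, has linear loss $B(\cdot,\nu_{t-\delta/2})-\varepsilon L$, and should end at $\nu_t$. We check (2) at the vertices.

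At $\nu_{t+s}$ with $s\in\delta\mathbb Z$, identity (5) shows that the left side of (2) is
$$\Gamma(s)-\Gamma(s+\delta)+\Gamma(\delta)+\kappa(s+\delta)-\kappa(s)-\kappa(\delta)=\psi(s+\delta)-\psi(s)-\psi(\delta)\ge0.$$
At $\nu^*$ it is $-\tau\varepsilon+\Gamma(\delta)-\kappa(\delta)=0$. Induction gives the trajectory.

If $\nu,\mu$ are convex combinations of the iterates, then $L(\nu)=L(\mu)=0$. Hence $\operatorname{NI}(\nu,\mu)\ge F(\nu,\nu^*)-F(\nu^*,\mu)=2\varepsilon$. $\square$

### B.4 Proof of Lemma A.4

All constants in this proof are universal.

**The profile $\sigma$.** Expanding the logarithm in (4) gives $A_1,A_2=a^2/2+\mathcal O(a^3)$. Integration by parts gives
$$6b=\kappa_\sigma'''(0)=\tfrac12\operatorname{av}(\sigma'^3/\sigma^2)=\tfrac34a^3+\mathcal O(a^4).$$
Fix $a_0$ so that $a^2/4\le A_j\le a^2$ and $b\ge a^3/16$ whenever $a\le a_0$.

We use the classical integrals
$$\int_0^\infty\frac{1-\cos z}{z^{1+\gamma}}\,\mathrm dz=G\cos\frac{\pi\gamma}2,\qquad\int_0^\infty\frac{\sin z}{z^{1+\gamma}}\,\mathrm dz=G\sin\frac{\pi\gamma}2,$$
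where $G=\gamma^{-1}\int_0^\infty z^{-\gamma}e^{-z}\,\mathrm dz>0$. Together with (6), they give
$$\frac{q_\pm(\kappa_\sigma)}G=-(A_1+2^{2+\gamma}A_2)\cos\frac{\pi\gamma}2\pm(2^{2+\gamma}-2)\,b\sin\frac{\pi\gamma}2.$$
Thus, for every $\gamma\in(0,1)$,
$$q_-(\kappa_\sigma)<q_+(\kappa_\sigma),\qquad q_-(\kappa_\sigma)+q_+(\kappa_\sigma)<0.\tag{19}$$
For $\gamma=1-a/200$, the first term has modulus at most $9\pi a^3/400$, and the second has modulus greater than $a^3/8$. So this $\gamma$ gives the required signs with $\zeta=0$.

**Large $\beta$.** Fix a smooth even $2\pi$-periodic function $v$ with $0\le v\le\frac12$, equal to $\frac12$ for $|\varphi|\le\frac14$ and to zero for $\frac12\le|\varphi|\le\pi$. Let $\rho=u^2$, where $u$ is the multiple of $e^{-\beta/2}+v$ with $\operatorname{av}u^2=1$. For $\beta\ge2$, the normalizing factor lies between universal positive constants. Also $\max\rho/\min\rho\le e^\beta$, so $\rho$ takes values in $[e^{-\beta},e^\beta]$.

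Since $\rho$ is even, so is $\kappa_\rho$. Therefore
$$\kappa_\rho(z)=\tfrac12\operatorname{av}\Big((\rho(\cdot+z)-\rho)\log\frac{\rho(\cdot+z)}\rho\Big)\ge2\operatorname{av}\big(u(\cdot+z)-u\big)^2.\tag{20}$$
Put $D(z)=\kappa_\rho(z)-\kappa_\rho''(0)z^2/2$, where $\kappa_\rho''(0)=4\operatorname{av}u'^2\le C$. We have three bounds.

- For all $z$, $D(z)\ge-Cz^4$. This follows from (20), Parseval's identity and $2(1-\cos x)\ge x^2-x^4/12$.
- For all $z$, $D(z)\ge-Cz^2$, since $\kappa_\rho\ge0$.
- For $1\le z\le2$, $D(z)\ge c\beta-C$. To see this, restrict the nonnegative integrand in the middle of (20) to $|\varphi|\le\frac14$, where $v(\varphi)=\frac12$ and $v(\varphi+z)=0$.

Two integrations by parts now give
$$\frac{q_\pm(\kappa_\rho)}{(1+\gamma)(2+\gamma)}=\int_0^\infty D(z)z^{-3-\gamma}\,\mathrm dz\ge c'\beta-\frac{C'}\gamma.$$
Hence there is $C_1\ge1$ such that $q:=q_+(\kappa_\rho)=q_-(\kappa_\rho)>0$ whenever $\beta>2C_1$ and $\gamma=C_1/\beta$. Choose
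$$\zeta=-\frac{q_+(\kappa_\sigma)+q_-(\kappa_\sigma)}{2q}.$$
By (19), $\zeta>0$ and $q_\pm(k)=\pm\frac12(q_+(\kappa_\sigma)-q_-(\kappa_\sigma))$ have the required signs.

**Conclusion.** Use the first choice of $\gamma$ for $\beta\le2C_1$ and the second for $\beta>2C_1$. In both cases $\gamma<1/(1+c_0\beta)$ with $c_0=a_0/(400C_1)$. $\square$

### B.5 Proof of Lemma A.5

Put $d_1=y-x$, $d_2=z-y$ and $d=d_2-d_1$. If $d_1d_2\le0$, then
$$\Phi(x,y)+\Phi(y,z)\le\beta(d_1^2+d_2^2)\le\beta d^2,$$
and the claim follows.

Otherwise, we may assume $x<y<z$ by symmetry. Put $l_1=\log(y/x)$ and $l_2=\log(z/y)$. Then $l_1+l_2\le\beta$ and $\Phi(x,z)=(d_1+d_2)^2(l_1+l_2)$.

If $\beta\ge1$, multiply the inequality $(d_1+d_2)^2\ge3d_j^2-3d^2$ by $l_j$ and add over $j=1,2$.

If $\beta<1$, expand to obtain
$$\Phi(x,z)-4\Phi(x,y)-4\Phi(y,z)=4d(d_1l_1-d_2l_2)+d^2(l_1+l_2).$$
Write $l_j=d_j/\xi_j$ with $x\le\xi_1\le\xi_2\le z$. Then
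$$|d_1l_1-d_2l_2|\le d_1l_1\Big(1-\frac{\xi_1}{\xi_2}\Big)+|d|\,\frac{d_1+d_2}{\xi_2}\le\beta d_1l_1+\beta|d|.$$
Since $4|d|d_1\le d_1^2+4d^2$ and $l_1\le1$, the expansion is at least $-\beta\Phi(x,y)-8\beta d^2$. $\square$

### B.6 Proof of Proposition 2.5

For simultaneous MDA, (18) and its counterpart give $\operatorname{NI}\le\Delta/(N\tau)+2\tau$, as in [6, Theorem 2.5].

For the lower bound, give mass $1/2$ each to the resting fibre and to $(1+a\cos\varphi,1)$. Then $\kappa(s)=A(1-\cos s)$ for some $A>0$. Let $B$ have a multiple of $\sin(\varphi-\varphi')$ as its kernel on the moving fibre, chosen so that
$$\tau B(\nu_{t+s},\nu_t)=-A\tan\delta\,\sin s.$$
Put $\varepsilon=A(\sec\delta-1)/\tau$ and $F=B-\varepsilon L(\nu)+\varepsilon L(\mu)$. Take $\mathcal C=\mathcal D=\operatorname{conv}\{\nu^*,\nu_{n\delta}:0\le n\le N\}$, and start both players at $\nu_0$. With $\delta=c\tau$ and $c,\tau$ small, this game lies in both $\mathfrak K$ and $\mathfrak G_\beta$.

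Consider the step from $\nu_{t-\delta}$ to $\nu_t$ against the opponent $\nu_{t-\delta}$. The left side of (2) equals $A(\sec\delta-1)(1-\cos s)\ge0$ at $\nu_{t+s}$, and zero at $\nu^*$. Hence $\nu^n=\mu^n=\nu_{n\delta}$, and the error is at least $2\varepsilon\asymp\tau$. Apply Lemma A.2 with $\gamma=0$. $\square$

### B.7 Proof of Proposition 3.2

Truncate $\nu^ne^{-\tau g_n+c}$ to the interval $[e^{-\beta},e^\beta]$. The resulting function has mass at most one for $c=-\tau$ and at least one for $c=\tau$. Choose $c\in[-\tau,\tau]$ so that it is a probability density $\nu^+$.

The function $\tau g_n+\log(\nu^+/\nu^n)-c$ vanishes where there is no truncation. It is nonpositive where $\nu^+=e^\beta$ and nonnegative where $\nu^+=e^{-\beta}$. So (2) holds, and $\nu^{n+1}=\nu^+$.

In particular $|\log(\nu^{n+1}/\nu^n)|\le2\tau$, so $T_1,T_2=\mathcal O(N\tau^3)$. By (15), (12) and (13),
$$W-V/2\le K_2+\mathcal O(R)\le H_1+\mathcal O(R)\le K_1+\mathcal O(R)=W-V+\mathcal O(R).$$
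Thus $V\le\mathcal O(\tau^2+N\tau^3)$, and likewise for $V'$. Lemma A.1 gives the claim. $\square$
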